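\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newcommand{\A}{\mathbf{A}}
\renewcommand{\a}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The threshold for avoiding $n$ random events under $\ell$-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ events with arbitrary marginal probabilities $a_j\in(0,1)$, we ask for the least $\ell$ such that $\ell$-wise independence forces a positive probability that none of them occurs. We show that it is $\sum_j\min(2a_j,1)-\Theta(\tau^{1/3})+O(1)$ with absolute constants, where $\tau=\sum_{a_j<1/2}a_j(1-a_j)(1-2a_j)$. For large $\tau$, the sharp lower bound on this probability rises from zero to nearly $\prod_j(1-a_j)$ over a range of $\ell$ whose length has order $\tau^{1/3}$. The threshold theorem extends to weighted events. As a consequence, under the two-sided dimension condition, the sifting limit in large dimension $\kappa$ is $2\kappa-\Theta(\kappa^{1/3})$.
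\end{abstract}

\noindent{\small\textit{Keywords:} $\ell$-wise independence, probability bounds, probabilistic method, Bonferroni bounds, zeros of polynomials, sifting limit}

\noindent{\small\textit{2020 MSC:} 60E15, 60C05, 11N35}

\section{Introduction}

Let $A_1,\dots,A_n$ be random events with marginal probabilities $a_j\in(0,1)$. For $J\subseteq[n]:=\{1,\dots,n\}$, write $\A^J$ for the event that exactly the $A_j$ with $j\in J$ occur. Under mutual independence its probability is
\[
\a^J:=\prod_{j\in J}a_j\prod_{j\notin J}(1-a_j).
\]
The events are \emph{$\ell$-wise independent} under a probability measure $P$ if
\begin{equation}\label{eq:indep}
P\Big(\bigcap_{j\in S}A_j\Big)=\prod_{j\in S}a_j\qquad\text{whenever }|S|\le\ell .
\end{equation}
Minimizing over all such $P$, put
\begin{equation}\label{eq:m}
m_\ell:=\min_P\frac{P(\A^\emptyset)}{\a^\emptyset}\in[0,1],
\qquad
\ell^*:=\inf\{\ell\ge0:\ m_\ell>0\}.
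\end{equation}
Thus $1-m_\ell\,\a^\emptyset$ is the sharp upper bound on the probability of the union. The threshold $\ell^*$ is the amount of independence that the probabilistic method needs in order to avoid $n$ bad events. For dependency graphs, the corresponding question was answered by Shearer \cite{Shearer}.

For arbitrary marginals, $m_\ell$ is given by Boole's bound when $\ell=1$, and it was found for $\ell=2$ in \cite{RN}. Natarajan, Ramachandra and Tan \cite{NRT} found it for $\ell=n-1$ and pointed out that sharp bounds were missing in between. They deduced that $\ell^*\le n-1$ when the two smallest marginals add up to less than one, and compared this with the Lov\'asz local lemma. We locate $\ell^*$ for every vector of marginals. Two familiar cases show its possible range.

\begin{example}[Fair events and rare events]\label{ex:parity}
Condition $n\ge2$ independent events of probability $1/2$ on an odd number of them occurring. They stay $(n-1)$-wise independent and can no longer be avoided, so $\ell^*=n$. If instead $\sum_ja_j<1$, then Boole's bound gives $\ell^*\le1$, however large $n$ is.
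\end{example}

\subsection*{Overview}

Throughout, $c$ and $C$ denote positive absolute constants, which may differ between statements. Let
\[
\Lambda:=\sum_{j=1}^n\min(2a_j,1),\qquad
\tau:=\sum_{j:\,a_j<1/2}a_j(1-a_j)(1-2a_j).
\]
Our main result (Theorem \ref{thm:threshold}) is that, for all $n$ and all marginals in $(0,1)$,
\begin{equation}\label{eq:main}
\Lambda-4\tau^{1/3}-2\ \le\ \ell^*\ \le\ \min\big(\Lambda+1,\ \Lambda-c\,\tau^{1/3}+C\big).
\end{equation}

Section \ref{sec:char} describes $m_\ell$ by duality. It shows that a certificate for $m_\ell>0$ yields a polynomial in one variable with no zeros in the unit disc (Lemma \ref{lem:disc}), and it puts Selberg's sieve into Fourier form (Lemma \ref{lem:transfer}). Section \ref{sec:threshold} derives the left side of \eqref{eq:main} from the first tool and the right side from the second. Both sections allow the events to carry weights.

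Section \ref{sec:above} returns to unweighted events. Once $\ell-\Lambda$ is a large multiple of $1+\tau^{1/3}$, the probability that no event occurs is close to $\a^\emptyset$ in ratio, and for large $\tau$ this scale is optimal (Theorem \ref{thm:window}). We do not obtain an exact formula for $m_\ell$, nor the best constant in front of $\tau^{1/3}$.

Section \ref{sec:examples} gives applications. Example \ref{ex:identical} closes the gap between the bounds of Benjamini, Gurel-Gurevich and Peled for identical marginals. Example \ref{ex:sieve} treats the sifting limit in large dimension.

\section{Characterization of the sharp bound}\label{sec:char}

The following setting requires no extra work and is needed for Example \ref{ex:sieve}.

\begin{assumption}\label{ass:weights}
Event $A_j$ has a weight $w_j\in(0,1]$, and $w(S):=\sum_{j\in S}w_j$. For real $\ell\ge0$, $\ell$-wise independence means \eqref{eq:indep} with $w(S)$ in place of $|S|$. The quantities $m_\ell$ and $\ell^*$ are still defined by \eqref{eq:m}.
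\end{assumption}

Let $B:=\{j:a_j\ge1/2\}$ and $v_j:=a_j(1-a_j)$. Let $\xi_1,\dots,\xi_n$ be auxiliary independent Bernoulli variables with means $a_j$. We write $\Pr$ and $\E$ for auxiliary variables and keep $P$ for the events. The first three cumulants of $W:=\sum_{j\notin B}w_j\xi_j$ are
\[
\mu:=\sum_{j\notin B}a_jw_j,\qquad
\sigma^2:=\sum_{j\notin B}v_jw_j^2,\qquad
\tau:=\sum_{j\notin B}(1-2a_j)v_jw_j^3 ,
\]
so $\tau\le\sigma^2\le\mu$. Put $\Lambda:=w(B)+2\mu$. For unit weights, $\Lambda$ and $\tau$ agree with the introduction. Given $P$, we write
\[
f(J):=P(\A^J)/\a^J .
\]

A function $\varphi$ on the subsets of $[n]$ has \emph{level} $\ell$ if $\varphi(J)=\sum_{S\subseteq J}\lambda_S$ with $\lambda_S=0$ for $w(S)>\ell$. Levels add under multiplication. A polynomial of degree $k$ in the indicators $\one[j\in J]$ has level $k$.

\begin{proposition}\label{prop:dual}
The events are $\ell$-wise independent under $P$ if and only if $\sum_JP(\A^J)\varphi(J)=\sum_J\a^J\varphi(J)$ for every $\varphi$ of level $\ell$. Moreover,
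\[
m_\ell\,\a^\emptyset=\max_\varphi\sum_J\a^J\varphi(J),
\]
where $\varphi$ ranges over real functions of level $\ell$ with $\varphi(\emptyset)\le1$ and $\varphi(J)\le0$ for $J\ne\emptyset$.
\end{proposition}

\begin{proof}
The functions $J\mapsto\one[S\subseteq J]$ with $w(S)\le\ell$ span the functions of level $\ell$. This gives the first statement. The second is linear programming duality in the variables $P(\A^J)\ge0$, as in \cite{Hailperin}.
\end{proof}

The next lemma replaces the $n$ variables of this program by a single complex variable.

\begin{lemma}\label{lem:disc}
Suppose that $m_\ell>0$, and that $q$ is a positive integer with $qw_j\in\mathbb Z$ for all $j\notin B$. Let
\[
H(u):=\prod_{j\notin B}\big(1-a_j+a_ju^{qw_j}\big).
\]
Then there is a real polynomial $G$ of degree at most $q(\ell-w(B))$ such that
\begin{equation}\label{eq:disc}
\Big|\frac{G(u)}{H(u)}-1\Big|\le1-m_\ell\qquad\text{for all complex }|u|\le1 .
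\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be optimal in Proposition \ref{prop:dual}. The optimal value is positive, so $\varphi(\emptyset)>0$, and scaling shows that $\varphi(\emptyset)=1$. Hence $\sum_{J\ne\emptyset}\a^J|\varphi(J)|=(1-m_\ell)\a^\emptyset$. With $\rho_j:=a_j/(1-a_j)$, it follows that
\[
F:=\sum_J\varphi(J)\prod_{j\in J}\rho_jz_j
=\sum_S\lambda_S\prod_{j\in S}\rho_jz_j\prod_{j\notin S}(1+\rho_jz_j)
\]
satisfies $|F-1|\le1-m_\ell$ whenever all $|z_j|\le1$.

For $j\in B$ we have $\rho_j\ge1$, and we take $z_j=-1/\rho_j$. Only the terms with $S\supseteq B$ survive. For $j\notin B$ we have $\rho_j<1$, and we take
\[
z_j=-\frac{\rho_j+u^{qw_j}}{1+\rho_ju^{qw_j}},
\qquad\text{so that}\qquad
1+\rho_jz_j=\frac{1-\rho_j^2}{1+\rho_ju^{qw_j}} .
\]
This $z_j$ is the image of $u^{qw_j}$ under an automorphism of the disc, so $|z_j|\le1$ for $|u|\le1$. Multiplication by $H(u)$ clears the denominators. The term of $S$ then becomes a polynomial of degree at most $q\,w(S\setminus B)\le q(\ell-w(B))$. Take $G=HF$.
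\end{proof}

We now prepare the bounds in the opposite direction.

\begin{remark}\label{rem:condition}
Let $w(S)\le\ell$, and condition on any outcome of the events indexed by $S$. The other events are then $(\ell-w(S))$-wise independent, with the same $a_j$. In particular, if $\ell\ge w(B)$, conditioning on $\bigcap_{j\in B}\overline{A}_j$ removes $B$ and leaves $f(\emptyset)$, $\ell-\Lambda$, $\sigma$ and $\tau$ unchanged.
\end{remark}

For a complex function $y$ of $\xi=(\xi_1,\dots,\xi_n)$, define the Fourier--Walsh coefficients
\[
\hat y(J):=\E\Big[y\prod_{j\in J}\frac{\xi_j-a_j}{\sqrt{v_j}}\Big].
\]
Let $D_jy:=y|_{\xi_j=1}-y|_{\xi_j=0}$ and $D_S:=\prod_{j\in S}D_j$. Parseval's identity applied to $D_Sy$ reads
\begin{equation}\label{eq:parseval}
\sum_{J\supseteq S}|\hat y(J)|^2=\Big(\prod_{j\in S}v_j\Big)\,\E|D_Sy|^2 .
\end{equation}
The next lemma is Selberg's diagonalization in this notation. Its corollary contains his $\Lambda^2$ and $\Lambda^2\Lambda^-$ sieves \cite{Selberg,FI}.

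\begin{lemma}\label{lem:transfer}
Let $B=\emptyset$ and let the events be $\ell$-wise independent. Suppose that $y$ vanishes whenever $W>R$, that $p$ has level $k$, and that $2R+k\le\ell$. Then
\[
\sum_Jf(J)\,p(J)\,|\hat y(J)|^2=\sum_Jp(J)\,|\hat y(J)|^2 .
\]
\end{lemma}

\begin{proof}
The function
\[
Y(J):=\sum_Sy(\one_S)\prod_{j\in S}\big(a_j-\one[j\in J]\big)\prod_{j\notin S}(1-a_j)
\]
has level $R$. Comparing factors with the definition of $\hat y$ gives
\[
Y(J)=(-1)^{|J|}\,\hat y(J)\prod_{j\in J}\frac{1-a_j}{\sqrt{v_j}} .
\]
Hence $\a^J|Y(J)|^2=\a^\emptyset|\hat y(J)|^2$. Apply Proposition \ref{prop:dual} to $p|Y|^2$.
\end{proof}

\begin{corollary}\label{cor:selberg}
Let $B=\emptyset$ and let the events be $\ell$-wise independent. Write $W_J:=\sum_{j\notin J}w_j\xi_j$. For every $J$,
\begin{equation}\label{eq:apriori}
f(J)\,\Pr\Big(W_J\le\frac{\ell-w(J)}2\Big)\le1 .
\end{equation}
If $y=(R-W)_+$ vanishes whenever $W>(\ell-1)/2$, then
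\begin{equation}\label{eq:selberg}
\sum_{J\ne\emptyset}f(J)\,(|J|-1)\,\hat y(J)^2\le f(\emptyset)(\E y)^2+(\mu-R)\,\E y .
\end{equation}
\end{corollary}

\begin{proof}
Lemma \ref{lem:transfer} with $p=1$ and $y=\one[W\le\ell/2]$ gives $f(\emptyset)(\E y)^2\le\E y$. This is \eqref{eq:apriori} for $J=\emptyset$. For $w(J)\le\ell$, apply it after conditioning on $\bigcap_{j\in J}A_j$. For $w(J)>\ell$ there is nothing to prove.

If $y=(R-W)_+$, then $-w_j\le D_jy\le0$. By \eqref{eq:parseval},
\begin{align*}
\sum_J|J|\,\hat y(J)^2=\sum_jv_j\E(D_jy)^2
&\le-\sum_jv_jw_j\,\E D_jy\\
&=\E[(\mu-W)y]=\E y^2+(\mu-R)\E y .
\end{align*}
So $\sum_J(|J|-1)\hat y(J)^2\le(\mu-R)\E y$. Now use Lemma \ref{lem:transfer} with $p(J)=|J|-1$.
\end{proof}

\section{The threshold for no event occurring}\label{sec:threshold}

For $j\notin B$ and real $\theta$, let
\[
b_j(\theta):=4v_j\sin^2(\theta/2),\qquad
\alpha_j(\theta):=\arg\big(1-a_j+a_je^{\ii\theta}\big).
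\]
Then $|1-a_j+a_je^{\ii\theta}|^2=1-b_j(\theta)$ and $\alpha_j(0)=0$. Differentiation gives
\begin{equation}\label{eq:alpha}
\alpha_j'=\frac{a_j-b_j/2}{1-b_j}
=a_j-\frac{(1-2a_j)\,b_j}{2(1-b_j)}
=\frac12-\frac{1-2a_j}{2(1-b_j)} .
\end{equation}

We first show that the events can cover the whole space when $\ell$ is somewhat below $\Lambda$. In that range, the argument of $G$ in Lemma \ref{lem:disc} cannot increase as fast as that of $H$.

\begin{proposition}\label{prop:cover}
If $0\le\ell\le\Lambda-4\tau^{1/3}-2$, then $m_\ell=0$.
\end{proposition}

\begin{proof}
Suppose that $m_\ell>0$. We claim that for all $t>0$,
\begin{equation}\label{eq:phase}
\sum_{j\notin B}\alpha_j(tw_j)-\frac t2\big(\ell-w(B)\big)\le\arcsin(1-m_\ell)<\frac\pi2 .
\end{equation}
Decreasing the weights cannot decrease $m_\ell$. By approximation from below, we may therefore assume that the weights outside $B$ are rational. Take $q$, $G$, $H$ from Lemma \ref{lem:disc}.

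By \eqref{eq:disc}, every root $\zeta$ of $G$ has $|\zeta|>1$. Hence, for $u=e^{\ii\theta}$,
\[
\frac{d}{d\theta}\arg G(u)=\sum_\zeta\Re\frac1{1-\zeta/u}\le\frac{\deg G}2 .
\]
Also $G(1)>0$, $H(1)>0$ and $|\arg(G/H)|\le\arcsin(1-m_\ell)$ on the circle. Follow the arguments continuously from $u=1$ to $u=e^{\ii t/q}$. At the endpoint,
\[
\sum_{j\notin B}\alpha_j(tw_j)=\arg H\le\arg G+\arcsin(1-m_\ell)
\le\frac{t\deg G}{2q}+\arcsin(1-m_\ell).
\]
This proves \eqref{eq:phase}.

Since $1-b_j(\theta)\ge\cos^2(\theta/2)$, integrating \eqref{eq:alpha} gives, for $0\le\theta\le\pi/2$,
\[
a_j\theta-\alpha_j(\theta)\le(1-2a_j)v_j\big(4\tan(\theta/2)-2\theta\big)\le(1-2a_j)v_j\,\theta^3/4 .
\]
The last step holds because $(4\tan(\theta/2)-2\theta)/\theta^3$ is increasing and is below $1/4$ at $\pi/2$. So \eqref{eq:phase} implies
\[
\Lambda-\ell<\frac\pi t+\frac{\tau t^2}2\qquad\text{for }0<t\le\pi/2 .
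\]
With $1/t=2/\pi+(\tau/\pi)^{1/3}$, the right side is at most $2+\frac32\pi^{2/3}\tau^{1/3}\le2+4\tau^{1/3}$.
\end{proof}

Discarding the left side of \eqref{eq:selberg} gives a converse to first order.

\begin{proposition}\label{prop:first}
If $\ell>\Lambda+1$, then $m_\ell>0$. For unit weights, if $r$ is an integer with $\mu<r+1$ and $\ell\ge|B|+2r+1$, then
\begin{equation}\label{eq:first}
m_\ell\ge\frac{r+1-\mu}{\E(r+1-W)_+} .
\end{equation}
\end{proposition}

\begin{proof}
By Remark \ref{rem:condition} we may assume $B=\emptyset$. For $R>\mu$, \eqref{eq:selberg} gives $f(\emptyset)\ge(R-\mu)/\E(R-W)_+$. Take $R=(\ell-1)/2$ for the first statement. For the second take $R=r+1$, which is allowed because $W$ is an integer.
\end{proof}

The discarded sum can be small only if $f$ is concentrated on sets where $(|J|-1)\hat y(J)^2$ nearly vanishes. For fair events these are the odd sets, as in Example \ref{ex:parity}. When $\tau$ is large, we shall find a range of sizes $|J|$ in which $\hat y$ stays away from zero for both parities, and show that $f$ cannot avoid this range.

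We use the Berry--Esseen theorem in its usual form. A sum of independent variables $X_j$, with total variance $s^2$, is within $O(s^{-3}\sum_j\E|X_j-\E X_j|^3)$ in Kolmogorov distance of the normal law with the same mean and variance. For $W$ this error is $O(1/\sigma)$.

\begin{proposition}\label{prop:second}
If $\tau\ge C$ and $\ell\ge\Lambda-c\,\tau^{1/3}$, then $m_\ell\ge c\,\tau^{1/3}/\sigma$.
\end{proposition}

\begin{proof}
Suppose that no constants work. Then there is a sequence of instances, each with an $\ell$-wise independent measure, along which
\[
\tau\to\infty,\qquad\ell\ge\Lambda-o(\tau^{1/3}),\qquad f(\emptyset)=o(\tau^{1/3}/\sigma).
\]
Since $\mu\ge\tau$, eventually $\ell\ge w(B)$, so we may assume $B=\emptyset$. Lowering $\ell$ if necessary, we may also assume $\ell=2\mu-o(\tau^{1/3})$. All limits below are taken along the sequence, and inequalities are asserted for its late terms. Put
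\[
h:=\tau^{-1/3},\quad L:=h\sigma,\quad R:=\frac{\ell-1}2,\quad V:=h(W-R),\quad y:=(-V)_+ .
\]
Then $h\to0$, $\E V\to0$, and $V$ has standard deviation $L\ge\tau^{1/6}\to\infty$. As $\E y=O(L)$, inequality \eqref{eq:selberg} multiplied by $h^2$ gives
\begin{equation}\label{eq:small}
\sum_{J\ne\emptyset}f(J)\,(|J|-1)\,\hat y(J)^2=o(L).
\end{equation}

\paragraph{Step 1: Two norms.}
For a function $\chi$ on the subsets of $[n]$, let
\[
\|\chi\|^2:=\frac L{\sqrt{2\pi}}\sum_J|\chi(J)|^2,\qquad
\|\chi\|_f:=\|\sqrt f\,\chi\| .
\]
Let $e_s(J)$ be the Fourier--Walsh coefficients of $e^{\ii sV}$. For a fixed integrable function $\gamma$ of bounded variation on $\mathbb R$, put
\[
g(x):=\int\gamma(s)e^{\ii sx}\,ds,\qquad T\gamma:=\int\gamma(s)\,e_s\,ds .
\]
Then $T\gamma$ lists the coefficients of $g(V)$. The function $g$ is continuous and is $O(1/(1+|x|))$.

The Berry--Esseen error for $V$ is $O(1/\sigma)=o(1/L)$. So $\sqrt{2\pi}\,L\Pr(V\in I)$ tends to the length of $I$ for each bounded interval $I$, and it is bounded uniformly over intervals of length one. Hence $\sqrt{2\pi}\,L\,\E|g(V)|^2\to\int|g|^2$. By the identities of Parseval and Plancherel,
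\begin{equation}\label{eq:isometry}
\|T\gamma\|\to\|\gamma\|_{L^2}.
\end{equation}

Fix $K\ge2$, to be chosen at the end. Define
\[
\nu(J):=\sum_{j\in J}(1-2a_j)w_j,\qquad
p(J):=\frac{|J|}{L^2}+h\,\nu(J),\qquad
\mathcal G:=\{J:p(J)\le3K^2\}.
\]
Uniformly for $J\in\mathcal G$ we have $|J|=o(\sigma^2)$ and $\nu(J)=o(\sigma)$. So $W_J$ has variance $(1-o(1))\sigma^2$, and
\[
\frac{\ell-w(J)}2-\E W_J=\frac{\ell-2\mu-\nu(J)}2=o(\sigma).
\]
The probability in \eqref{eq:apriori} therefore tends to $1/2$ uniformly, and
\begin{equation}\label{eq:three}
f\le3\quad\text{on }\mathcal G .
\end{equation}

\paragraph{Step 2: The coefficients $e_s(J)$.}
Let $0\le s\le K$ and $\theta_j:=shw_j$. All estimates in this step are uniform in $s$. The coefficient $e_s(J)$ is $e^{-\ii shR}$ times a product over $j$. The factor is $1-a_j+a_je^{\ii\theta_j}$ for $j\notin J$, and $\sqrt{v_j}\,(e^{\ii\theta_j}-1)$ for $j\in J$. Thus
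\[
e_s(J)=\ii^{|J|}\,e^{\ii\psi_s(J)}\sqrt{Q_s(J)} ,
\]
where $Q_s$ is the law of a random set containing each $j$ independently with probability $b_j(\theta_j)$, and
\[
\psi_s(J)=-shR+\sum_j\alpha_j(\theta_j)+\sum_{j\in J}\Big(\frac{\theta_j}2-\alpha_j(\theta_j)\Big).
\]
By \eqref{eq:alpha}, uniformly in $j$,
\begin{align*}
\alpha_j(\theta_j)&=a_j\theta_j-(1+o(1))(1-2a_j)v_j\theta_j^3/6,\\
\theta_j/2-\alpha_j(\theta_j)&=(1+o(1))(1-2a_j)\theta_j/2 .
\end{align*}
Since $h^3\tau=1$ and $\E V\to0$, we obtain
\begin{equation}\label{eq:psi}
\psi_s(J)=\frac s2\,h\,\nu(J)-\frac{s^3}6+o(1)\qquad\text{uniformly for }J\in\mathcal G .
\end{equation}

We have $b_j(\theta_j)=(1-o(1))v_j\theta_j^2$. Under $Q_s$, both $|J|/L^2$ and $h\nu(J)$ therefore have mean $s^2+o(1)$. Their variances are at most $K^2/L^2$ and $K^2h$. Let $\mathcal T_s$ be the family of sets $J$ for which both quantities are within $\eta$ of $s^2$. By Chebyshev's inequality we can let $\eta\to0$ so slowly that
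\[
\varepsilon:=\sup_{0\le s\le K}\big(1-Q_s(\mathcal T_s)\big)\to0 .
\]
Note that $\mathcal T_s\subseteq\mathcal G$, and that $\psi_s=s^3/3+o(1)$ on $\mathcal T_s$ by \eqref{eq:psi}.

The sets outside $\mathcal T_s$ are accounted for by
\[
\mathcal E(J):=\int_0^K\sqrt{Q_s(J)}\,\one[J\notin\mathcal T_s]\,ds .
\]
For $b,b'\in[0,1]$ we have $\sqrt{bb'}+\sqrt{(1-b)(1-b')}\le1-\frac12(\sqrt b-\sqrt{b'})^2$. The derivative of $\sqrt{b_j(shw_j)}$ in $s$ is $(1-o(1))\sqrt{v_j}\,hw_j$. Multiplying over $j$ gives
\[
\sum_J\sqrt{Q_s(J)Q_{s'}(J)}\le e^{-L^2(s-s')^2/3}\qquad(0\le s,s'\le K).
\]
The same sum restricted to $J\notin\mathcal T_s\cup\mathcal T_{s'}$ is at most $\varepsilon$, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:error}
\|\mathcal E\|^2\le K\int_{\mathbb R}\min\big(\varepsilon,e^{-x^2/3}\big)\,dx\to0 .
\end{equation}

\paragraph{Step 3: A range of sets on which $f$ is small.}
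Let $I:=[1,3/2]$ and $\mathcal R:=\bigcup_{s\in I}\mathcal T_s\subseteq\mathcal G$. Put
\[
M(J):=\one[J\in\mathcal R]\int_0^K\sqrt{Q_s(J)}\,\one[J\in\mathcal T_s]\,ds .
\]
Every $J\in\mathcal R$ has $|J|\ge N:=\lceil(1-\eta)L^2\rceil$. So \eqref{eq:small} gives $\|\one_{\mathcal R}\,\hat y\|_f\to0$.

We have $y=(|V|-V)/2$ and $|V|=\frac2\pi\int_0^\infty(1-\cos sV)s^{-2}\,ds$. The coefficients of $1$ and $V$ vanish for $|J|\ge2$. For such $J$, then,
\[
\hat y(J)=-\frac1\pi\int_0^\infty\Re e_s(J)\,\frac{ds}{s^2}=y_1(J)+y_2(J)+y_3(J),
\]
where $y_1,y_2,y_3$ are the contributions of $(0,1/2)$, $[1/2,K]$ and $(K,\infty)$.

The mean of $|J|$ under $Q_s$ is at most $s^2L^2$, so $Q_s(\mathcal R)\le(s^2L^2)^N/N!\le(3s^2)^N$. Therefore
\[
\|\one_{\mathcal R}\,y_1\|\le\sqrt L\int_0^{1/2}(3s^2)^{N/2}\,\frac{ds}{s^2}\to0 .
\]
Next, $y_3$ agrees with $T\gamma_K$ for $\gamma_K(s)=-\one[|s|>K]/(2\pi s^2)$. By \eqref{eq:isometry}, $\|\one_{\mathcal R}\,y_3\|\le K^{-3/2}$.

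For $y_2$, fix $J\in\mathcal R$. Every $s$ with $J\in\mathcal T_s$ lies within $o(1)$ of $I$. For these $s$, the phase $\psi_s(J)$ lies within $o(1)$ of $[1/3,9/8]$, where both sine and cosine exceed $0.32$. Whatever the residue of $|J|$ modulo $4$, the numbers $\Re(\ii^{|J|}e^{\ii\psi_s(J)})$ thus have one sign and modulus at least $0.3$. As $0.3/(\pi(3/2)^2)>1/25$, we get
\[
|y_2(J)|\ge\frac{M(J)}{25}-2\,\mathcal E(J)\qquad(J\in\mathcal R).
\]
So $M\le25\cdot\one_{\mathcal R}(|\hat y|+|y_1|+|y_3|+2\mathcal E)$. Using \eqref{eq:three} and \eqref{eq:error},
\begin{equation}\label{eq:M}
\limsup\|M\|_f\le25\sqrt3\,K^{-3/2}.
\end{equation}

\paragraph{Step 4: The contradiction.}
Choose, independently of $K$, a smooth complex function $g(x)=\int\gamma(s)e^{\ii sx}ds$ with compact support in $(-\infty,0)$, such that
\[
\|\gamma\|_{L^2}=1,\qquad\|\gamma\one_{\mathbb R\setminus I}\|_{L^2}\le1/4 .
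\]
A suitable multiple of $e^{5\ii x/4}g_0(x/\Delta)$ will do, where $g_0$ is a bump function on the negative axis and $\Delta$ is large. Let $\chi:=T\gamma$. The function $g(V)$ vanishes when $W>R$, and $p$ has level $1$. Lemma \ref{lem:transfer} and \eqref{eq:isometry} give
\[
\|\chi\|_f=\|\chi\|\to1,\qquad\|\sqrt p\,\chi\|_f=\|\sqrt p\,\chi\| .
\]
We have $|D_jg(V)|\le\|g'\|_\infty hw_j$. Moreover $D_jg(V)=0$ unless $V$ is within $h$ of the support of $g$, which has probability $O(1/L)$. By \eqref{eq:parseval},
\[
\|\sqrt p\,\chi\|^2\le C_g\sum_j\Big(\frac1{L^2}+h(1-2a_j)w_j\Big)v_jh^2w_j^2=2C_g ,
\]
where $C_g$ depends only on $g$. Since $p>3K^2$ outside $\mathcal G$, the part of $\chi$ outside $\mathcal G$ has $f$-norm at most $\sqrt{C_g}/K$.

On $\mathcal G$ we use the pointwise bound
\[
|\chi|\le|T(\gamma\one_{\mathbb R\setminus I})|+\|\gamma\|_\infty(M+\mathcal E).
\]
Together with \eqref{eq:isometry}, \eqref{eq:three}, \eqref{eq:error} and \eqref{eq:M}, this yields
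\[
1=\lim\|\chi\|_f\le\frac{\sqrt{C_g}}K+\frac{\sqrt3}4+25\sqrt3\,\|\gamma\|_\infty K^{-3/2},
\]
which is false for large $K$.
\end{proof}

The three propositions combine into the main result.

\begin{theorem}\label{thm:threshold}
There are absolute constants $c,C>0$ such that, for all $n$, all marginal probabilities in $(0,1)$ and all weights as in Assumption \ref{ass:weights},
\[
\Lambda-4\tau^{1/3}-2\ \le\ \ell^*\ \le\ \min\big(\Lambda+1,\ \Lambda-c\,\tau^{1/3}+C\big).
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:cover}, and the bound $\Lambda+1$ is Proposition \ref{prop:first}. The remaining bound follows from Proposition \ref{prop:second} when $\tau$ is large. When $\tau$ is bounded, it follows from the bound $\Lambda+1$ after increasing $C$.
\end{proof}

The closest earlier results concern identical marginals and unit weights. Benjamini, Gurel-Gurevich and Peled \cite{BGP} proved the positivity in Proposition \ref{prop:first} for that case, with a converse that loses a logarithmic factor. The Poisson limit is Selberg's model sieve problem \cite{Selberg}. For it, Brady \cite{Brady} showed that the critical mean lies between $\ell/2+c\,\ell^{1/3}$ and $\ell/2+O(\ell^{1/2})$ for large $\ell$. The discovery that integrality improves Selberg's sieve by a cube root is thus Brady's. Proposition \ref{prop:second} establishes this gain for arbitrary marginals and weights, where the problem no longer reduces to the number of events that occur. Proposition \ref{prop:cover} shows that the gain is never of larger order.

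The estimate for $\arg G$ that we used is classical, and also underlies the Erd\H os--Lax inequality \cite{Lax}. For dependency graphs, Scott and Sokal \cite{SS} relate positivity to the absence of zeros of a different polynomial, the independence polynomial.

\section{Probability bounds above the threshold}\label{sec:above}

In this section all weights equal $1$ and $\ell$ is an integer. For large $\sigma$, the bound \eqref{eq:first} approaches $1$ only when $\ell-\Lambda$ is much larger than $\sigma$. The true transition is faster.

Let $H(u):=\E u^W$, which is the polynomial of Lemma \ref{lem:disc} with $q=1$. Its zeros are real and less than $-1$. For complex $|s|\le1$ put
\[
\omega:=4\sinh^2(s/2),\qquad\Psi(s):=\log\frac{H(e^s)}{H(e^{-s})},\qquad\Psi(0)=0 .
\]

\begin{lemma}\label{lem:Psi}
For complex $|s|\le1$,
\[
H(e^s)H(e^{-s})=\prod_{j\notin B}(1+\omega v_j),\qquad|\Psi'(s)-2\mu|\le2\tau|s|^2 .
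\]
For real $0\le s\le1/2$, we have $\Psi'(s)-2\mu\ge\frac89\tau s^2$.
\end{lemma}

\begin{proof}
The identity follows from $(1-a_j+a_je^s)(1-a_j+a_je^{-s})=1+\omega v_j$. Differentiating $\Psi$ gives
\[
\Psi'(s)=\sum_{j\notin B}\frac{2a_j+\omega v_j}{1+\omega v_j}
=2\mu+\sum_{j\notin B}\frac{(1-2a_j)\,v_j\,\omega}{1+\omega v_j} .
\]
Now use $v_j\le1/4$ and $|\omega|\le1.1|s|^2$, together with $\omega\ge s^2$ for real $s$.
\end{proof}

\begin{theorem}\label{thm:window}
Let all weights equal $1$, let $\ell$ be an integer, and put $\delta:=\ell-\Lambda$.
\begin{enumerate}[label=\roman*)]
\item If $\delta\ge C(1+\tau^{1/3})$, then every $P$ under which the events are $\ell$-wise independent satisfies
\[
\Big|\frac{P(\A^\emptyset)}{\a^\emptyset}-1\Big|\le\exp\Big(-c\,\frac{\delta^{3/2}}{\sqrt{\tau+\delta}}\Big).
\]
\item If $\tau\ge C$ and $0\le\delta\le c\,\tau$, then
\[
1-m_\ell\ge\exp\Big(-C-C\,\frac{\delta^{3/2}}{\sqrt\tau}\Big).
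\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part i).} By Remark \ref{rem:condition} we may assume $B=\emptyset$. Adjoin $\lfloor\delta\rfloor$ events of probability $1/4$, independent of each other and of the given ones. This preserves $f(\emptyset)$ and $\ell$-wise independence. For the rest of this part, $W,H,\Psi,\mu,\sigma,\tau$ refer to the enlarged family, while $\delta$ keeps its value. Then $\ell\ge2\mu+\delta/2$, and $\tau$ has increased by $3\lfloor\delta\rfloor/32$.

Put $s:=\frac1{10}\sqrt{\delta/\tau}\le\frac12$ and $u:=e^{-s}$. By taking $C$ large we can make $\tau s^3$ as large as we wish, and hence also $\sigma^2s^2\ge\tau s^3$. It is therefore enough to prove that
\begin{equation}\label{eq:goal}
|f(\emptyset)-1|=O\big(e^{-2\tau s^3/9}\big).
\end{equation}

Let $\bar k:=\sum_j\omega v_j/(1+\omega v_j)$ and $k:=\lceil\bar k\rceil$. Then $k\asymp\sigma^2s^2$ and $k\le\sigma^2$. A sum of independent Bernoulli variables with means $\omega v_j/(1+\omega v_j)$ has variance of order $\sigma^2s^2$. By the Berry--Esseen theorem, it equals $k$ with probability $O(1/(\sigma s))$. By Lemma \ref{lem:Psi}, this means
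\begin{equation}\label{eq:ek}
\sum_{|S|=k}\prod_{j\in S}v_j=O\Big(\frac{H(u)H(1/u)}{\omega^k\,\sigma s}\Big).
\end{equation}

Let $Z$ be a random variable whose generating function in $z$ is proportional to $H(uz)(1-uz)^{-k}$, and let $R:=\E Z$. It is a sum of independent Bernoulli variables and $k$ independent geometric variables. Its variance has order $\sigma^2$, and the absolute third central moments of the summands add up to $O(\sigma^2/s)$. The Berry--Esseen error is thus $O(1/(\sigma s))$. Hence there is an absolute constant $C_1$ such that the set $I$ of nonnegative integers in $[R-C_1/s,R]$ satisfies $\Pr(Z\in I)\ge1/(\sigma s)$.

We have $R=uH'(u)/H(u)+ku/(1-u)$. The logarithmic derivative of the identity in Lemma \ref{lem:Psi} gives
\[
\bar k\coth(s/2)=\frac d{ds}\log\big(H(e^s)H(e^{-s})\big).
\]
Since $\coth(s/2)=(1+u)/(1-u)$, these combine to
\begin{equation}\label{eq:level}
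k+2R=\Psi'(s)+(k-\bar k)\coth(s/2).
\end{equation}
In particular, $k+2R\le2\mu+2\tau s^2+3/s\le2\mu+5\tau s^2\le\ell$.

With $[z^r]$ denoting coefficient extraction, define
\[
y:=\sum_{r\in I}[z^r]\,z^W(1-z)^{-k}.
\]
This vanishes when $W>R$, and
\begin{equation}\label{eq:Ey}
\E y=\frac{H(u)}{(1-u)^k}\sum_{r\in I}u^{-r}\Pr(Z=r)\ge\frac{e^{-C_1}H(u)\,u^{-R}}{(1-u)^k\,\sigma s} .
\end{equation}
For $|S|=k$ we have $D_Sy=(-1)^k\one[W_S\in I]$. The variance of $W_S$ is at least $\sigma^2-k/4\ge\sigma^2/2$, so $\E(D_Sy)^2=O(1/(\sigma s))$.

The Bonferroni sums $\sum_{r\le t}(-1)^r\binom{|J|}r$ bound $\one[J=\emptyset]$ from above for even $t$ and from below for odd $t$. Apply Lemma \ref{lem:transfer} to the sums with $t=k-1$ and $t=k$. It places $f(\emptyset)(\E y)^2$ and $(\E y)^2$ in a common interval. By \eqref{eq:parseval}, the length of that interval is
\[
\sum_J\binom{|J|}k\hat y(J)^2=\sum_{|S|=k}\Big(\prod_{j\in S}v_j\Big)\E(D_Sy)^2 .
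\]
Now use \eqref{eq:ek}, \eqref{eq:Ey} and $\omega=(1-u)^2/u$, and then \eqref{eq:level}:
\[
|f(\emptyset)-1|=O\Big(u^{k+2R}\,\frac{H(1/u)}{H(u)}\Big)=O\big(e^{\Psi(s)-s\Psi'(s)}\big).
\]
By Lemma \ref{lem:Psi}, $\Psi(s)-s\Psi'(s)\le(\frac23-\frac89)\tau s^3$. This proves \eqref{eq:goal}.

\medskip
\emph{Part ii).} We may assume $m_\ell>0$. Take $G$ from Lemma \ref{lem:disc}, of degree at most $d:=\ell-|B|=2\mu+\delta$, and put $F:=G/H$. On the unit circle,
\[
|u^dG(1/u)|\le2|H(1/u)|=2|H(u)| .
\]
By the maximum principle, $|u^dG(1/u)|\le2|H(u)|$ in the whole disc. With $u=e^{-s}$ this gives
\begin{equation}\label{eq:outside}
|F(e^s)|\le2\,\big|e^{ds-\Psi(s)}\big|\qquad(\Re s\ge0,\ |s|\le1).
\end{equation}

Let $s_1:=3\max(\sqrt{\delta/\tau},\tau^{-1/3})$ and $X:=\tau s_1^3$. For suitable $c$ and $C$ we have $s_1\le1/2$. Also $X\ge27$ and $\delta s_1\le X/9$. By \eqref{eq:outside} and Lemma \ref{lem:Psi},
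\[
|F(e^{s_1})|\le2e^{X/9-8X/27}<1/2 .
\]
The same two facts show that $|F(e^s)-1|\le e^{6X}$ on the half-disc $\{|s|\le2s_1,\ \Re s\ge0\}$. On its diameter, $|F(e^s)-1|\le1-m_\ell$ by \eqref{eq:disc}.

The harmonic measure of the diameter, seen from $s_1$, is an absolute constant $c_0>0$. Since $\log|F(e^s)-1|$ is subharmonic,
\[
1/2\le|F(e^{s_1})-1|\le(1-m_\ell)^{c_0}e^{6X}.
\]
The claim follows because $X\le27(1+\delta^{3/2}/\sqrt\tau)$.
\end{proof}

For arbitrary marginals, Even et al.\ \cite{EGLNV} proved the additive estimate $|P(\A^\emptyset)-\a^\emptyset|\le2^{-\Omega(\ell)}$. Theorem \ref{thm:window} identifies where the relative error becomes small. The largest possible value of $P(\A^\emptyset)$ for identical marginals is studied in \cite{BGP,PYY,BEKK}.

\section{Examples}\label{sec:examples}

The first example recovers two known bounds. The others apply Theorem \ref{thm:threshold}.

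\begin{example}[Boole's bound and pairwise independence]
Take unit weights and $a_1\le\dots\le a_n<1/2$. For $r=0$, the denominator in \eqref{eq:first} is $\a^\emptyset$, and we obtain Boole's bound $P(\A^\emptyset)\ge1-\sum_ja_j$. Conditioning first on $\overline{A}_n$ gives
\[
P(\A^\emptyset)\ge(1-a_n)\Big(1-\sum_{j<n}a_j\Big)_+
\]
for pairwise independent events, which is sharp by \cite{RN}. For every odd $\ell$, \eqref{eq:first} shows that the events can be avoided when $\sum_ja_j<(\ell+1)/2$. Proposition \ref{prop:cover} shows that this condition is optimal up to $O(\ell^{1/3})$ for each such vector of marginals.
\end{example}

\begin{example}[Identical marginals]\label{ex:identical}
For an integer $\ell\ge1$ and $0<a\le1/2$, let $n_c$ be the least number of $\ell$-wise independent events of probability $a$ whose union can have probability one. It is shown in \cite[Theorem 27]{BGP} that $n_c>\ell/(2a)$, and that $n_c\le C(\ell/a)\log(1/a)$ when $1/a$ is a prime power.

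Here $\Lambda=2an$ and $\tau=na(1-a)(1-2a)$. We have $\ell<\ell^*$ for $n=n_c$, and $\ell\ge\ell^*$ for $n=n_c-1$. Theorem \ref{thm:threshold} first gives $an_c\asymp\ell$, and then
\[
2a\,n_c=\ell+\Theta\big(((1-2a)\ell)^{1/3}\big)+O(1),
\]
uniformly in $a$ and $\ell$. So the lower bound of \cite{BGP} is asymptotically exact as $\ell\to\infty$.

Selberg's model problem asks for the supremum of the $x$ with the following property: some polynomial of degree at most $\ell$ is nonpositive on the positive integers and has positive expectation under the Poisson law of mean $x$. Such a polynomial also has positive expectation under the binomial law with parameters $n$ and $x/n$, once $n$ is large. Propositions \ref{prop:dual} and \ref{prop:cover} then give $\ell\ge2x-4x^{1/3}-2$. The supremum is thus at most $\ell/2+O(\ell^{1/3})$, which matches the order of Brady's lower bound.
\end{example}

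\begin{example}[Sifting limits]\label{ex:sieve}
Let $g$ assign a density $g(p)\in(0,1)$ to each prime in some set of primes, and extend it multiplicatively. Suppose that $g$ has dimension $\kappa>0$ in the two-sided sense
\[
\sum_{p<z}g(p)\log p=\kappa\log z+O(1).
\]
Let $\Pi$ be the product of these primes below $z$. A \emph{lower bound sieve of level} $z^\beta$ is a family of real numbers $\lambda_d$, indexed by the divisors $d\le z^\beta$ of $\Pi$, with $\sum_{d\mid e}\lambda_d\le\one[e=1]$ for all $e\mid\Pi$. The \emph{sifting limit} $\beta(g)$ is the infimum of those $\beta$ for which such sieves achieve
\[
\liminf_{z\to\infty}\ \frac{\sum_d\lambda_d\,g(d)}{\prod_{p<z}(1-g(p))}>0 .
\]

Take one event for each $p<z$, with $a_p=g(p)$ and $w_p=\log p/\log z$. By Proposition \ref{prop:dual}, the largest value of the displayed ratio is exactly $m_\beta$. The dimension condition implies $g(p)\to0$, and partial summation gives $\sum_{p<z}g(p)w_p^r\to\kappa/r$ for $r=1,2,3$. Hence
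\[
\Lambda\to2\kappa,\qquad\sigma^2\to\kappa/2,\qquad\tau\to\kappa/3 .
\]
Propositions \ref{prop:cover} and \ref{prop:second} now give
\[
\beta(g)\ge2\kappa-3\kappa^{1/3}-2\quad\text{for all }\kappa>0,
\qquad
\beta(g)\le2\kappa-c\,\kappa^{1/3}\quad\text{for }\kappa\ge C .
\]
Selberg \cite{Selberg} proved the upper bound $2\kappa+O(1)$. The earlier lower bounds that we know of \cite{Selberg,Brady} have a leading constant smaller than $2$. The two inequalities show that Selberg's constant $2$ is optimal, and that the sifting limit is nevertheless strictly below $2\kappa$ in every sufficiently large dimension.
\end{example}

\begin{example}[Numerical example]
Table \ref{tab:numbers} lists four families of events with unit weights and $\Lambda=2000$. The last column uses only the explicit bounds $\Lambda-4\tau^{1/3}-2\le\ell^*\le\Lambda+1$. The number of events varies by a factor of $400$, while the threshold varies by at most $42$.

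\begin{table}[ht]
\centering
\caption{Bounds on the threshold from Theorem \ref{thm:threshold}}\label{tab:numbers}
\medskip
\begin{tabular}{|l|r|c|}
\hline
Marginal probabilities & $\tau$ & Range containing $\ell^*$\\
\hline
$10^6$ events at $0.001$ & $997.002$ & $[1959,\,2001]$\\
$10^4$ events at $0.1$ & $720$ & $[1963,\,2001]$\\
$5000$ events at $0.1$ and $1000$ at $0.9$ & $360$ & $[1970,\,2001]$\\
$2500$ events at $0.4$ & $120$ & $[1979,\,2001]$\\
\hline
\end{tabular}
\end{table}
\end{example}

\end{document}
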